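\documentclass[11pt,letterpaper]{llncs}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{parskip}
\usepackage{amsmath,amssymb}

\newcommand{\setR}{\mathbb{R}}
\begin{document}

\title{On the Nucleolus of the Uncapacitated Single Market Production-Distribution Game: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In an uncapacitated production-distribution game, the members of a coalition pool their demands and serve each market through their most profitable producer. Ba\"iou, Oriolo and Stauffer~\cite{BOS} proved that, with $n$ players and a single market, the nucleolus can be computed in time $O(n^4)$. Their proof solves the linear programs of the Maschler scheme by the primal-dual method. We give a short proof that needs only the definition of the nucleolus, and we also shorten the argument for several markets. All results concern the \emph{uncapacitated} game.

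\begin{itemize}
\item \emph{Single market case.} We describe an allocation by the fees paid to the best producer. If each fee is nonnegative and equals the least excess of a coalition that contains the payer but not that producer, a direct comparison shows that the allocation is the nucleolus. Raising the fees together produces such an allocation. This proves the theorem without linear programming, and with the better bound $O(n^3)$. The same comparison gives the known characterization set of at most $2n-1$ coalitions.

\item \emph{Fixed number of markets.} We replace the case analysis behind the separation oracle of~\cite{BOS} by a single exchange step. Polynomial solvability then follows from a standard ellipsoid-based reduction.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $N=\{1,\dots,n\}$ be a set of companies that sell one commodity in a set $M=\{1,\dots,m\}$ of markets. In market $j$, company $i$ holds a demand $d_{ij}\ge 0$ and earns $\alpha_{ij}\ge 0$ on each unit that it supplies. Companies that cooperate may serve each other's customers. If production is unlimited, a coalition hands all its demand in each market to the member that earns most there. Its value is therefore
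\begin{equation}\label{eq:v}
v(S)=\sum_{j\in M}\Big(\sum_{i\in S}d_{ij}\Big)\max_{k\in S}\alpha_{kj}\quad(\emptyset\ne S\subseteq N),\qquad v(\emptyset)=0 .
\end{equation}
The pair $(N,v)$ is the \emph{uncapacitated production-distribution game}, and $m=1$ is the \emph{single market} case.

Ba\"iou, Oriolo and Stauffer~\cite{BOS} introduced these games to model collaboration in logistics, and placed them among the linear production games of Owen~\cite{Owen}. Their main theorem~\cite[Theorem~1]{BOS} states that the nucleolus of the uncapacitated single market game is computable in time $O(n^4)$. We prove it directly from the definition of the nucleolus, with the bound $O(n^3)$. Ties and zero demands or profits are allowed. Both bounds count arithmetic operations and comparisons.

\subsection*{Structure of the document}

Section~\ref{sec:rel} explains what is taken from earlier work, and Section~\ref{sec:nuc} defines the nucleolus. Section~\ref{sec:single} treats the single market game and contains the main result, Theorem~\ref{th:main}. Section~\ref{sec:multi} is an independent supplement on a fixed number of markets, and Section~\ref{sec:end} concludes. The proofs are collected in the appendix. Those for Section~\ref{sec:single} use no outside result.

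\section{Relation to the Maschler scheme and to veto-rich games}\label{sec:rel}

The proof in~\cite{BOS} adapts the Maschler scheme~\cite{MPS}, which obtains the nucleolus from a sequence of linear programs of exponential size. It keeps track of the linear span of the coalitions already fixed. For each program it studies the dual, a restricted primal and the dual of the latter, and it identifies coordinates of the nucleolus by complementary slackness. The general framework of K\"onemann and Toth~\cite{KT} also applies, as shown in~\cite{BOS}, but it relies on the ellipsoid method and does not give the $O(n^4)$ bound.

Our algorithm makes the same moves as that of~\cite{BOS}, written in other coordinates. The simplification lies in the proof that its output is the nucleolus. We prove no optimality statement about the intermediate points, and instead check one condition on the last point (Lemma~\ref{lem:cert}). This removes the scheme, the spans and all four linear programs. Computing a step by enumerating a producer and a cardinality is an idea of~\cite{BOS}. We save a factor $n$ because one ordering of the demands serves all these subproblems.

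The condition that we check has two precedents. Arin and Feltkamp~\cite{AF} studied \emph{veto-rich} games, in which coalitions without a given player have value zero. They showed that the nucleolus is the only point of the kernel, and they computed it without linear programming. After subtracting an additive game, the single market game has the complementary property: coalitions \emph{with} a given player have value zero. The two situations correspond under anti-duality~\cite{ON}, and our condition is the kernel equation between that player and each other one. Lemmas~\ref{lem:cert} and~\ref{lem:alg} are thus counterparts of their results. The second precedent is the description of max-min fair rates by bottlenecks, and their computation by raising all rates together~\cite[Section~6.5.2]{BG}. Our proofs of the two lemmas follow that pattern.

\section{The nucleolus}\label{sec:nuc}

We write $x(S)=\sum_{i\in S}x_i$. An \emph{allocation} is a vector $x\in\setR^N$ with $x(N)=v(N)$, and the \emph{excess} of a coalition $S$ at $x$ is $e_S(x)=x(S)-v(S)$. The \emph{core} consists of the allocations with no negative excess. We write $x\succ x'$ if the list of all excesses at $x$, sorted in non-decreasing order, is lexicographically larger than the sorted list at $x'$.

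The \emph{nucleolus}~\cite{Schmeidler} is the largest allocation for $\succ$ among those with $x_i\ge v(\{i\})$ for all $i$. Dropping these inequalities defines the prenucleolus. A core allocation $x$ with $x\succ x'$ for every other allocation $x'$ is therefore both.

Given $x$ and $x'$, say that a coalition \emph{changes} if its excesses at $x$ and $x'$ differ.

\begin{remark}\label{rem:lex}
Suppose that every coalition that changes has excess at least $\theta$ at $x$, and that one of them has excess less than $\theta$ at $x'$. Then $x\succ x'$. Indeed, the list at $x'$ contains all the entries below $\theta$ of the list at $x$, with their multiplicities, and at least one more entry below $\theta$.
\end{remark}

\section{A combinatorial algorithm for the uncapacitated single market game}\label{sec:single}

Let $m=1$ and drop the market index, so that $v(S)=d(S)\max_{k\in S}\alpha_k$. Number the players so that $\alpha_1$ is largest, and let $P=N\setminus\{1\}$. Every allocation can be written in exactly one way as
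\begin{equation}\label{eq:fees}
x_1=\alpha_1d_1+y(P),\qquad x_i=\alpha_1d_i-y_i\quad(i\in P),
\end{equation}
with $y\in\setR^P$. We call $y_i$ the \emph{fee} that $i$ pays to player~1, and we identify an allocation with its vector of fees.

Put $\beta_k=\alpha_1-\alpha_k\ge 0$. A nonempty set $T\subseteq P$ loses $g(T)=d(T)\min_{k\in T}\beta_k\ge 0$ by producing without player~1. Substituting~\eqref{eq:fees} in the definition of the excess gives
\begin{equation}\label{eq:exc}
e_T(y)=g(T)-y(T),\qquad e_{N\setminus T}(y)=y(T)\qquad(\emptyset\ne T\subseteq P).
\end{equation}
This covers all coalitions except $\emptyset$ and $N$, whose excess is always zero.

\begin{lemma}\label{lem:cert}
Suppose that $y\in\setR^P$ satisfies:
\begin{itemize}
\item[(a)] $0\le y_i\le e_T(y)$ whenever $i\in T\subseteq P$;
\item[(b)] each $i\in P$ belongs to a set $T_i\subseteq P$ with $e_{T_i}(y)=y_i$.
\end{itemize}
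Then $y$ is in the core and $y\succ z$ for all $z\in\setR^P\setminus\{y\}$. Hence $y$ is the nucleolus.
\end{lemma}

The vector $y=0$ satisfies (a). To reach (b), we raise the fees together for as long as (a) allows, freeze the members of a set that blocks the increase, and continue with the other players. Below, $U$ is the set of \emph{active} players, that is, those not yet frozen.

\medskip
\noindent\textbf{Algorithm.} Start with $y=0$ and $U=P$. While $U\ne\emptyset$, perform the following round.
\begin{enumerate}
\item Among the sets $T\subseteq P$ that meet $U$, find a set $\bar T$ minimizing
\[
\rho(T)=\frac{g(T)-y(T\setminus U)}{1+|T\cap U|}.
\]
\item Set $y_i=\rho(\bar T)$ for all $i\in U$.
\item Remove the members of $\bar T$ from $U$.
\end{enumerate}

\begin{lemma}\label{lem:alg}
The algorithm ends after at most $n-1$ rounds. Its output satisfies (a) and (b), where $T_i$ is the set $\bar T$ of the round that freezes $i$.
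\end{lemma}

The particular form of $g$ is needed only to implement Step~1.

\begin{lemma}\label{lem:round}
Once the players are sorted by demand, each round takes time $O(n^2)$.
\end{lemma}

The three lemmas give the main result.

\begin{theorem}\label{th:main}
The nucleolus of any uncapacitated single market production-distribution game with $n$ players is computable in time $O(n^3)$. On rational input, all numbers in the computation have polynomial encoding length.
\end{theorem}

\begin{example}
Let $\alpha=(8,7,4,0)$ and $d=(1,11,1,2)$, so that $(\beta_2,\beta_3,\beta_4)=(1,4,8)$. The first round selects $\{3\}$, with $\rho=4/2=2$. The second selects $\{2,3,4\}$, with $\rho=(14-2)/3=4$. The fees are $(y_2,y_3,y_4)=(4,2,4)$ and the nucleolus is $(18,84,6,12)$.
\end{example}

A family of coalitions is a \emph{characterization set}~\cite{GGZ,RP} if the nucleolus remains the unique lexicographic maximizer when only the excesses of that family are listed. The proof of Lemma~\ref{lem:cert} exhibits such a family, and so recovers~\cite[Theorem~2]{BOS}.

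\begin{theorem}\label{th:char}
In the uncapacitated single market game, the coalition $N$, the coalitions $N\setminus\{i\}$ for $i\in P$, and the sets $\bar T$ chosen by the algorithm form a characterization set with at most $2n-1$ members.
\end{theorem}

\section{A separation algorithm for a fixed number of markets}\label{sec:multi}

We return to the game~\eqref{eq:v} with $m$ markets and rational data. Identify each coalition with its characteristic vector. The linear programs of the Maschler scheme lead to the following \emph{subspace avoidance problem}: given a rational $x\in\setR^N$ and a rational basis of a proper linear subspace $L\subset\setR^N$, find a coalition $S\notin L$ minimizing $e_S(x)=x(S)-v(S)$. We use a standard reduction; see~\cite[Lemma~3]{KT} and~\cite[Theorem~1]{LXF}.

\begin{proposition}\label{prop:KT}
Consider a class of games with nonempty core whose values are rational, of polynomial encoding length, and computable in polynomial time. If the subspace avoidance problem is solvable in polynomial time on this class, then the nucleolus is computable in polynomial time.
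\end{proposition}

As in~\cite{BOS}, we guess a producer for each market, which makes the excess linear, and then inspect the sets next to an unconstrained minimizer. For $k=(k_1,\dots,k_m)\in N^m$ let
\[
Q_k=\{k_1,\dots,k_m\},\qquad a^k_i=x_i-\sum_{j\in M}\alpha_{k_jj}\,d_{ij},\qquad B_k=Q_k\cup\{i\in N: a^k_i<0\}.
\]
The next lemma replaces the case analysis of~\cite{BOS} by one exchange step. A similar step is used for flow games in~\cite[Lemma~11]{LXF}. The symbol $\triangle$ denotes symmetric difference.

\begin{lemma}\label{lem:sep}
For the game~\eqref{eq:v}, the subspace avoidance problem has an optimal solution of the form $B_k$ or $B_k\triangle\{i\}$, with $k\in N^m$ and $i\notin Q_k$.
\end{lemma}

\begin{corollary}[\cite{BOS}]\label{cor:multi}
For each fixed $m$, the nucleolus of the uncapacitated production-distribution game with $m$ markets and rational data is computable in polynomial time.
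\end{corollary}

\section{A final remark and open questions}\label{sec:end}

Lemmas~\ref{lem:cert} and~\ref{lem:alg} use only~\eqref{eq:exc} and $g\ge 0$. With several markets the best producer can vary from one market to another, and~\eqref{eq:exc} is then lost. Our argument therefore does not answer the questions of~\cite{BOS} on the complexity of the nucleolus with an unbounded number of markets or with capacities. Nor does it provide a characterization set in advance: as in~\cite{BOS}, the family of Theorem~\ref{th:char} is found by running the algorithm.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:cert}}

By (a) and~\eqref{eq:exc}, no excess at $y$ is negative. Let $z\ne y$. Among the players with $z_i\ne y_i$, choose $i$ with $y_i$ smallest, and put $\theta=y_i$.

Let $T\subseteq P$. If $T$ or $N\setminus T$ changes, then $T$ contains a player $l$ with $z_l\ne y_l$. By (a), both $e_T(y)$ and $e_{N\setminus T}(y)=y(T)$ are then at least $y_l\ge\theta$. By Remark~\ref{rem:lex}, it remains to find a coalition whose excess drops below $\theta$.
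\begin{itemize}
\item If $z(T_i)>y(T_i)$, then $e_{T_i}(z)<e_{T_i}(y)=\theta$, so $T_i$ is such a coalition.
\item Otherwise, since $i\in T_i$ and $z_i\ne y_i$, some $l\in T_i$ has $z_l<y_l$. By (a), $y_l\le e_{T_i}(y)=\theta$. So the excess of $N\setminus\{l\}$ drops from $y_l$ to $z_l<\theta$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:alg}}

Each round freezes at least one player, so there are at most $n-1$ rounds. The active players always pay a common fee $t$. For every $T\subseteq P$ meeting $U$, the ratio $\rho(T)$ does not depend on $t$, and
\begin{equation}\label{eq:slack}
e_T(y)-t=(1+|T\cap U|)\,(\rho(T)-t).
\end{equation}

Condition (a) holds initially because $g\ge 0$. Suppose that it has held up to the start of a round. Applied to an active member of $\bar T$, it gives $\rho(\bar T)\ge t$ by~\eqref{eq:slack}. Thus the common fee never decreases, so it is nonnegative and at least as large as every frozen fee. After Step~2 we have $t=\rho(\bar T)$, and~\eqref{eq:slack} gives $e_T(y)\ge t$ for every $T$ meeting $U$, with equality for $\bar T$. The sets that miss $U$ are unaffected. Hence (a) is preserved.

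No fee in $\bar T$ is modified again, so the equality $e_{\bar T}(y)=t$ gives (b) for the players frozen in this round. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Since $g(T)=\min_{k\in T}\beta_kd(T)$, it suffices to minimize
\[
\frac{\beta_kd(T)-y(T\setminus U)}{1+|T\cap U|}
\]
over the pairs $(k,T)$ with $k\in T\subseteq P$ and $T\cap U\ne\emptyset$. Fix $k$.

A frozen player $l\ne k$ adds $\beta_kd_l-y_l$ to the numerator and nothing to the denominator, so we include it exactly when $y_l>\beta_kd_l$. An active player $l\ne k$ adds $\beta_kd_l$ to the numerator and $1$ to the denominator. As $\beta_k\ge 0$, whatever number of these players we include, it is best to take those of smallest demand.

So start from $\{k\}\cup\{l\in P\setminus U: y_l>\beta_kd_l\}$ and add the players of $U\setminus\{k\}$ one at a time, by non-decreasing demand. Evaluate each set of this chain that meets $U$, the first one included. With running sums this takes time $O(n)$ for each $k$, and $O(n^2)$ in all. Steps~2 and~3 take time $O(n)$. \qed

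\subsection{Proof of Theorem~\ref{th:main}}

Sort the demands, run the algorithm and apply~\eqref{eq:fees}. The result is the nucleolus by Lemmas~\ref{lem:cert} and~\ref{lem:alg}, and the time is $O(n^3)$ by Lemmas~\ref{lem:alg} and~\ref{lem:round}. On rational input, each round multiplies a common denominator of the fees and the products $\beta_kd_l$ by an integer at most $n$. Moreover $0\le y_i\le\beta_id_i$ by (a) with $T=\{i\}$. Hence all numbers have polynomial length. \qed

\subsection{Proof of Theorem~\ref{th:char}}

The family has at most $1+(n-1)+(n-1)$ members. In the proof of Lemma~\ref{lem:cert}, the coalition whose excess drops below $\theta$ is some $T_i$ or some $N\setminus\{l\}$, so it belongs to the family. Remark~\ref{rem:lex} therefore applies to the lists restricted to the family as well. \qed

\subsection{Proof of Lemma~\ref{lem:sep}}

For every $k\in N^m$ and every $S\supseteq Q_k$, formula~\eqref{eq:v} and the definition of $B_k$ give
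\begin{equation}\label{eq:flip}
e_S(x)\le a^k(S)=a^k(B_k)+\sum_{i\in S\triangle B_k}|a^k_i| .
\end{equation}
Let $S^*$ be an optimal solution. It is nonempty because $0\in L$. For each $j$, choose $k_j\in S^*$ maximizing $\alpha_{k_jj}$, so that~\eqref{eq:flip} is an equality for $S^*$. Then $B_k$ and all the sets $B_k\triangle\{i\}$ with $i\in S^*\triangle B_k$ contain $Q_k$ and have excess at most $e_{S^*}(x)$.

One of these sets lies outside $L$. Otherwise, taking differences, $L$ would contain the unit vectors of all $i\in S^*\triangle B_k$ as well as $B_k$, and hence it would contain $S^*$. \qed

\subsection{Proof of Corollary~\ref{cor:multi}}

By~\eqref{eq:v}, the allocation $x_i=\sum_{j\in M}d_{ij}\max_{l\in N}\alpha_{lj}$ is in the core. Lemma~\ref{lem:sep} leaves at most $n^{m+1}$ candidates for the subspace avoidance problem. For each of them we compute the excess and test membership in $L$ by Gaussian elimination. For fixed $m$ this takes polynomial time, so Proposition~\ref{prop:KT} applies. \qed

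\end{document}
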